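# SECOND-ORDER MINIMAX ADAPTIVE ESTIMATORS IN LINEAR MODELS

Claude

*Autonomous unpublished manuscript*

**Abstract:** To first order, the slope of a linear model can be estimated as accurately when the error distribution is unknown as when it is known. We determine what is lost at second order. The errors are independent and identically distributed with finite Fisher information, the dimension is fixed, the standardized design points are $O(\log n)$, and squared error is truncated at one. We construct a data-driven one-step estimator whose loss of information equals an oracle risk for estimating the quantile score function by a cosine series, up to a factor $1+o(1)$ and a remainder $n^{-1+o(1)}$. No further smoothness or tail conditions are needed. To the same accuracy, the estimator is minimax over the distributions that are close to, and no rougher than, any given one. Over local Sobolev ellipsoids of any index $s>0$ with a centre of the same smoothness, the minimax loss is asymptotic to $Pn^{-2s/(2s+3)}$ for an explicit constant $P$. The estimator attains it without knowledge of the ellipsoid.

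**Key words and phrases:** Adaptive estimation, deficiency, linear model, Pinsker constant, quantile score function, second-order efficiency.

## 1. Introduction

Stein (1956) asked when a Euclidean parameter can be estimated as well without knowledge of an infinite dimensional nuisance parameter as with it. Adaptive estimators of a centre of symmetry were given by Beran (1974), Sacks (1975) and Stone (1975). For the slope of a linear model they were given by, among others, Bickel (1982), Koul and Susarla (1983), Portnoy and Koenker (1989) and Welsh (1991). Within each problem these estimators have the same limit distribution. First-order theory therefore says neither how many observations must be spent on learning the error distribution nor how the estimated score should be smoothed. Welsh (1991), who regarded the score as a function of the quantile level, left the choice of smoothing as an open problem.

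Data-driven choices were proposed by Faraway (1992) and Jin (1992). Higher-order expansions for particular kernel estimators were obtained under smoothness conditions by Mammen and Park (1997) and Linton and Xiao (2001). Such expansions do not show what other estimators might achieve. Recent finite sample results, such as those of Gupta, Lee and Price (2023), Compton and Schramm (2026) and Wang and Gao (2026), concern the leading term of the risk. Sharp second-order bounds are known in Gaussian models whose nuisance parameter is a signal; see Golubev and Härdle (2000), Dalalyan, Golubev and Tsybakov (2006), Dalalyan (2007) and Castillo (2007). These papers are the closest to ours, and the idea that the second-order term is itself a nonparametric risk comes from them. We know of no corresponding result when the nuisance parameter is the error distribution.

In this paper we obtain such a result for the slope of a linear model. We expand the risk of a single estimator, and give a matching local minimax bound, at every error distribution with finite Fisher information. The density may vanish and its tails may be arbitrarily heavy. This generality is possible because we work on the quantile scale, as Welsh did.

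Let
$$Y_j=x_j'\theta+e_j,\qquad 1\le j\le n,$$
where $\theta\in\mathbf R^p$, $p$ is fixed, and the $e_j$ are independent with distribution function $F$. The intercept is absorbed in $F$. The design is non-random, may depend on $n$, and satisfies
$$\sum_j x_j=0,\qquad \sum_j x_jx_j'=n\,\mathrm{Id},\qquad \max_j|x_j|\le M\log n \tag{1.1}$$
for a constant $M$. The first two conditions are a normalization.

Suppose that $F$ has an absolutely continuous density $f$, score $\psi=-f'/f$ and finite information $I=I(F)=\int\psi^2dF$. Put
$$J(u)=f(F^{-1}(u)),\qquad \eta(u)=J'(u)=-\psi(F^{-1}(u)),\qquad 0<u<1.$$
Write $\|\cdot\|$ for the norm of $L^2[0,1]$ and $\phi_k(u)=\sqrt2\cos\pi ku$, $k\ge1$. Define
$$a_k=-\int_0^1\eta\phi_k,\qquad t_F(j)=\sum_{k>j}a_k^2,\qquad \kappa=\kappa(F)=\int f^3 .$$
Then $\psi=\sum a_k\,\phi_k\circ F$, $I=\sum a_k^2$ and $\kappa=\|J\|^2=\sum a_k^2/(\pi k)^2$. Let $\mathcal F(M)$ be the class of distributions with $I\le M$ and $\kappa\ge1/M$. Every $F$ with finite information belongs to one of these classes.

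The risk of an estimator $T$ and its *loss of information* are
$$r_n(T,F)=\sup_\theta\frac np\,E\min\{|T-\theta|^2,1\},\qquad \Lambda_n(T,F)=I(F)-\frac1{r_n(T,F)} .$$
The truncation is needed because $F$ may have no moments. The number of observations wasted relative to the information bound is $n\Lambda_n/I$, a deficiency in the sense of Hodges and Lehmann (1970).

### 1.1. The estimator and the main results

Let $n$ be large, and put $\ell=\log n$, $m=\lceil\ell\rceil$ and $\gamma=n^{-1/3}$. Set
$$k_0=\lceil\exp\{(\log\ell)^2\}\rceil,\qquad k_i=k_{i-1}+\lceil k_{i-1}/\ell\rceil .$$
Thus $k_0=n^{o(1)}$, but $k_0$ eventually exceeds every power of $\ell$. Define blocks $B_0=\{1,\dots,k_0\}$ and $B_i=\{k_{i-1}+1,\dots,k_i\}$. Let $N$ be the first $k_i$ greater than $\ell n^{1/3}$.

Divide the observations into fixed groups $S_1,\dots,S_m$ whose sizes differ by at most one, and put $S_{m+1}=S_1$. Let $\bar x_\nu$ be the design mean in $S_\nu$, and let $\tilde x_j=x_j-\bar x_\nu$ for $j\in S_\nu$. We require
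$$|\bar x_\nu|\le\ell^2n^{-1/2},\qquad |S_\nu|^{-1}\sum_{j\in S_\nu}\tilde x_j\tilde x_j'\ge\tfrac12\mathrm{Id},\qquad 1\le\nu\le m. \tag{1.2}$$
By Chebyshev's inequality, all but a vanishing fraction of the partitions satisfy (1.2). Put $\Gamma_\nu=n^{-1}\sum_{S_\nu}\tilde x_j\tilde x_j'$ and $\Gamma=\sum\Gamma_\nu$, so that $\Gamma=\mathrm{Id}+O(\ell^4/n)$.

The following calculation is made for each $\nu$, and the subscript $\nu$ is often omitted. With $\rho(y)=(1+y^2)^{1/2}$, let $\theta_\nu$ minimize
$$\sum_{i,j\in S_{\nu+1}}\rho\{Y_i-Y_j-(x_i-x_j)'\vartheta\}$$
over $\vartheta$, and put $r_j=Y_j-x_j'\theta_\nu$, $1\le j\le n$. Fix a distribution function $G$ with a smooth symmetric density supported on $[-1,1]$, and let
$$\hat G(y)=|S_{\nu+1}|^{-1}\sum_{j\in S_{\nu+1}}G\{(y-r_j)/\gamma\}.$$
Write $\sum'$ for summation over the $n'$ indices outside $S_\nu\cup S_{\nu+1}$, and set
$$\hat a_k=\frac1{n'}{\sum_j}'(\phi_k\circ\hat G)'(r_j),\qquad \hat\kappa=\frac1{n'}{\sum_j}'\hat G'(r_j)^2 .$$
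Take $\hat h_k=1$ for $k\in B_0$, and
$$\hat h_k=\left(1-\Big(1+\frac1\ell\Big)\frac{\hat\kappa\sum_{l\in B_i}(\pi l)^2}{n'\sum_{l\in B_i}\hat a_l^2}\right)_+,\qquad k\in B_i,\quad i\ge1 .$$
The estimated score and its average slope are
$$\hat\psi_\nu=\sum_{k\le N}\hat h_k\hat a_k\,\phi_k\circ\hat G,\qquad \hat A_\nu=|S_\nu|^{-1}\sum_{j\in S_\nu}\hat\psi_\nu'(r_j).$$
The estimator of $\theta$ is
$$\lambda_n=\Gamma^{-1}\sum_{\nu=1}^m\Big\{\Gamma_\nu\theta_\nu+\frac1{n\hat A_\nu}\sum_{j\in S_\nu}\tilde x_j\hat\psi_\nu(r_j)\Big\}. \tag{1.3}$$
A weight or term with a zero denominator is set to zero. The estimator is regression equivariant.

Put $v_k=\kappa\pi^2k^2/n$, $H_i=\sum_{B_i}a_k^2$ and $V_i=\sum_{B_i}v_k$, and define
$$R_n(F)=\sum_{i\ge1}\frac{H_iV_i}{H_i+V_i},\qquad R_n^*(F)=\inf_{1\ge h_1\ge h_2\ge\dots\ge0}\ \sum_{k\ge1}\{(1-h_k)^2a_k^2+h_k^2v_k\}.$$
These are oracle risks for estimating $\eta$ from coefficients observed with variances $v_k$. The first uses weights that are constant on blocks, and omits $B_0$. The second uses monotone weights. Condition (1.1) is assumed in all three theorems.

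**Theorem 1.** *Uniformly over $F\in\mathcal F(M)$,*
$$\Lambda_n(\lambda_n,F)=R_n(F)\{1+O(1/\log n)\}+O(k_0^3/n), \tag{1.4}$$
*and*
$$R_n(F)\le R_n^*(F)\{1+O(1/\log n)\}+O(k_0^3/n). \tag{1.5}$$

An estimator can always be tailored to one distribution, so a lower bound must involve others. We use nearby distributions that are no rougher than the given one.

**Theorem 2.** *Let $F_0$ be any distribution with finite information, let $\eta_0$ be its quantile score, and let $0<\varepsilon_0<\pi\kappa(F_0)^{1/2}$. Let $\mathcal N_n$ consist of the distributions $F$ with finite information such that*
$$\|\eta-\eta_0\|\le\varepsilon_0,\qquad \kappa(F)\le\kappa(F_0),\qquad t_F(j)\le t_{F_0}(j)+1/n\quad\text{for all } j\ge0 .$$
*Then $\inf_T\sup_{F\in\mathcal N_n}\Lambda_n(T,F)$ and $\sup_{F\in\mathcal N_n}\Lambda_n(\lambda_n,F)$ are both equal to*
$$R_n^*(F_0)\{1+o(1)\}+O(k_0^4/n).$$
*The infimum is over all estimators, including those which depend on $F_0$.*

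**Theorem 3.** *Let $s,L>0$, and let $F_0$ have finite information and coefficients satisfying $\sum k^{2s}a_{0k}^2<\infty$. Let $\mathcal S_n$ consist of the distributions with finite information such that*
$$\sum_k(\pi k)^{2s}(a_k-a_{0k})^2\le L,\qquad \|\eta-\eta_0\|\le1/\log n .$$
*Then $\inf_T\sup_{F\in\mathcal S_n}\Lambda_n(T,F)$ and $\sup_{F\in\mathcal S_n}\Lambda_n(\lambda_n,F)$ are both asymptotic to $Pn^{-2s/(2s+3)}$, where*
$$P=\frac13\{(2s+3)L\}^{3/(2s+3)}\left\{\frac{s\,\kappa(F_0)}{\pi(s+3)}\right\}^{2s/(2s+3)} .$$
*If $F$ is known, a loss of $o(n^{-2s/(2s+3)})$ is attainable uniformly over $\mathcal S_n$.*

The last statement shows that this loss is due to ignorance of $F$. The constant has the form found by Dalalyan, Golubev and Tsybakov (2006) in Gaussian white noise, with $\int f^3$ acting as the noise level.

Since $\pi^2\kappa\le I$, Theorem 1 also gives the simple deficiency bound
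$$\frac{n\Lambda_n(\lambda_n,F)}I\le\{1+o(1)\}\min_{K\ge0}\Big\{\frac{(K+1)^3}3+\frac{n\,t_F(K)}I\Big\}+n^{o(1)} .$$
For a concrete example, the logistic distribution has $I=1/3$, $\kappa=1/30$, and $a_k^2=32/(\pi k)^4$ for odd $k$ and zero for even $k$. A Riemann sum in (1.4) shows that $\lambda_n$ then wastes $\{2+o(1)\}(n/30)^{1/2}$ observations.

The results have some limits. Roughness is measured in the cosine basis, so for large $s$ it involves boundary conditions on $\eta$. Deficiencies no larger than $k_0^4$ are not resolved by Theorem 2. Unlike Welsh (1991), we use cross-fitting, exclude infinite information, and bound the design by $\log n$ rather than $n^{1/4}$.

### 1.2. The derivation of the estimator

If $g$ and $g'$ are bounded and continuous, integration by parts gives
$$Eg'(e)=Eg(e)\psi(e). \tag{1.6}$$
Hence $a_k=E\phi_k'(U)J(U)$ with $U=F(e)$. For large $k$, the corresponding sample mean has variance close to $v_k$. The tails of $F$ cause no difficulty because $J$ is bounded. Replacing $F$ by $\hat G$ gives $\hat a_k$.

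Let $Z=n^{-1/2}\sum x_j\psi(e_j)$, and let $T$ be the normalized error of an equivariant estimator. Apart from questions of integrability, equivariance gives $ET'Z=p$, and so
$$E|T|^2=p/I+E|T-Z/I|^2 . \tag{1.7}$$
Thus a first-order approximation to $T-Z/I$ determines the second-order risk. For a one-step estimator, this difference is governed by the error in the estimated score. The weights $\hat h_k$ are chosen to make that error small.

Several ingredients are borrowed. Fourier estimation of $\eta$ goes back to Beran (1974), and (1.6) was used for score estimation by Cox (1985). The weights are the blockwise weights of Efromovich and Pinsker (1984), in the form studied by Cavalier and Tsybakov (2001). Dalalyan (2007) used blockwise shrinkage for the Gaussian shift problem. Exchanging the roles of the groups follows Schick (1986). The least favourable priors are modelled on those of Pinsker (1980) and Efromovich and Pinsker (1996).

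### 1.3. The main steps in the proofs

Section 2 shows that $\hat G$ can stand in for $F$. Section 3 compares $\hat\psi_\nu$ with an ideal estimator, computed from the true errors with non-random weights. The ideal estimator is symmetric in the errors within each group, which makes the contributions of different groups exactly uncorrelated. Section 4 combines this fact with (1.7) to prove Theorem 1. Section 5 shows that every estimator loses at least a Bayes risk for estimating $\psi$, and bounds that risk by perturbing $J$.

The letter $C$ denotes a constant that may change between appearances. In Sections 2–4 all bounds are uniform over $\mathcal F(M)$ and over the indices involved. We write $X\prec a$ if, for some $C$, we have $|X|\le\ell^Ca$ outside an event whose probability is eventually smaller than every power of $1/n$.

We use the following form of the inequality of Talagrand (1996). Let $\zeta_j$ be independent centred vectors in a separable Hilbert space with $|\zeta_j|\le b$. Put $X=|\sum\zeta_j|$ and $\sigma^2=\sup_{|\beta|=1}\sum E\langle\beta,\zeta_j\rangle^2$. Then, for $y\ge1$,
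$$\Pr\big[|X-EX|>C\{(\sigma^2+bEX)^{1/2}y^{1/2}+by\}\big]\le Ce^{-y}. \tag{1.8}$$

## 2. Properties of the Smoothed Ranks

A change of variable gives $\int_0^{F(y)}\eta=f(y)$. Thus $f=J\circ F$, $J(0)=J(1)=0$ and $\sup f\le I^{1/2}$. Since $\int f'^2\le I\sup f$,
$$\sup f\le C,\qquad |f(y)-f(y')|\le C|y-y'|^{1/2}. \tag{2.1}$$

**Lemma 2.1.** $\theta_\nu-\theta\prec n^{-1/2}$.

**Proof.** We have $\sup f\ge\kappa^{1/2}$, so by (2.1) some interval of length one has probability at least $1/C$. Hence $E\rho''(e_1-e_2)\ge1/C$.

Divide the criterion defining $\theta_\nu$ by $|S_{\nu+1}|^2$. Its gradient at $\theta$ has mean zero because $\rho'$ is odd. Changing one error changes the gradient and the Hessian by at most $\ell^C/n$. By the bounded differences inequality and (1.2), the gradient is $\prec n^{-1/2}$ and, outside a negligible event, the Hessian at $\theta$ is at least $\mathrm{Id}/C$.

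Now $\rho''(y-d)\ge\rho''(y)/C$ for $|d|\le1$. A Hessian bound of the same form therefore holds throughout $|\vartheta-\theta|\le1/(2M\ell)$, and convexity gives the result. ∎

Put $d_j=x_j'(\theta_\nu-\theta)$ and $d^*=\max|d_j|$. Then $r_j=e_j-d_j$ and $d^*\prec n^{-1/2}$. Let $\|\cdot\|_F$ denote the norm of $L^2(F)$.

**Lemma 2.2.** *Simultaneously for all $y$, all $|d|\le d^*$ and all $q\in C^1[0,1]$,*
$$\hat G(y-d)-F(y)\prec n^{-1/2},\qquad \hat G'(y-d)-f(y)\prec n^{-1/6}, \tag{2.2}$$
$$\|q\{\hat G(\cdot-d)\}-q\circ F\|_F\prec n^{-1/2}\|q'\| . \tag{2.3}$$

**Proof.** Let $\hat F$ be the empirical distribution function of the residuals in $S_{\nu+1}$. The Dvoretzky–Kiefer–Wolfowitz inequality for the errors, together with (2.1), gives $\sup|\hat F-F|\prec n^{-1/2}$.

Let $F_\gamma$ be $F$ convolved with the density $\gamma^{-1}G'(\cdot/\gamma)$. Then $\sup|\hat G-F_\gamma|\prec n^{-1/2}$ and $\sup|\hat G'-F_\gamma'|\prec n^{-1/2}/\gamma$. By (2.1) and the symmetry of $G'$, we have $|F_\gamma-F|\le C\gamma^{3/2}$ and $|F_\gamma'-f|\le C\gamma^{1/2}$. Another use of (2.1) allows for the shift $d$ and proves (2.2).

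Let $\Delta$ be the supremum of the first difference in (2.2), in absolute value. The difference in (2.3) at $y$ is at most
$$\int_0^1 1\{|u-F(y)|\le\Delta\}\,|q'(u)|\,du .$$
Since $F(e)$ is uniform, Young's inequality bounds its norm by $2\Delta\|q'\|$. ∎

## 3. Properties of $\hat\psi_\nu$

Define the ideal coefficients and their errors by
$$\tilde a_k=\frac1{n'}{\sum_j}'(\phi_k\circ F)'(e_j),\qquad \xi_k=\tilde a_k-a_k .$$
By (1.6), $E\xi_k=0$.

**Lemma 3.1.** $\sum_{k\le N}k^{-2}(\hat a_k-\tilde a_k)^2\prec n^{-1}$ *and* $\hat\kappa-\kappa\prec n^{-1/6}$.

**Proof.** Condition on the errors in $S_{\nu+1}$. Then $\hat a_k-\tilde a_k$ is the average of the independent variables
$$X_{jk}=(\phi_k\circ\hat G)'(e_j-d_j)-(\phi_k\circ F)'(e_j).$$
By (2.2), whatever the value of $e_j$,
$$X_{jk}\prec k^2n^{-1/2}+kn^{-1/6}\prec kn^{-1/6}.$$
Hoeffding's inequality shows that the centred average is $\prec kn^{-2/3}$. Its contribution to the sum is $\prec Nn^{-4/3}\prec n^{-1}$.

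To treat the means, take a unit vector $\beta$ and put $q=\sum\beta_k\phi_k/(\pi k)$, so that $\|q'\|=1$. By (1.6) and (2.3),
$$\sum_k\frac{\beta_kEX_{jk}}{\pi k}=E\big[\{q(\hat G(e-d_j))-q(F(e))\}\psi(e)\big]\prec n^{-1/2}$$
simultaneously in $\beta$ and $j$. Averaging over $j$ and maximizing over $\beta$ proves the first statement. The second follows from (2.2), the identity $Ef(e)^2=\kappa$ and Hoeffding's inequality. ∎

Let $|\cdot|_i$ and $\langle\cdot,\cdot\rangle_i$ be the Euclidean norm and inner product on the coordinates in $B_i$. Put $V_i'=V_im/(m-2)$ and $R_{n,i}=H_iV_i/(H_i+V_i)$. For $i\ge1$, $V_i$ is of exact order $k_i^3/(\ell n)$, and hence
$$k_i^2/n\le C\ell\,V_i/k_0 . \tag{3.1}$$

**Lemma 3.2.** *For all blocks with $k_i\le N$,*
$$|\hat a-\tilde a|_i\prec k_in^{-1/2},\qquad \langle\xi,a\rangle_i\prec k_i(H_i/n)^{1/2},\qquad |\xi|_i\prec(k_i^3/n)^{1/2}. \tag{3.2}$$
*If also $i\ge1$, then $E|\xi|_i^2=V_i'\{1+O(1/k_0)\}$ and*
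$$\frac{|\tilde a|_i^2}{H_i+V_i'}-1\prec k_0^{-1/2},\qquad \frac{|\hat a|_i^2}{H_i+V_i'}-1\prec k_0^{-1/2}. \tag{3.3}$$

**Proof.** The first bound in (3.2) follows from Lemma 3.1.

On $B_i$, the vector $\xi$ is an average of $n'$ independent copies of $\{\phi_k'(U)J(U)-a_k\}_{k\in B_i}$, where $U$ is uniform. This vector has norm at most $Ck_i^{3/2}$. Its variance in any unit direction is at most $Ck_i^2$, because $J$ is bounded and the $\phi_k'$ are orthogonal. Since $k_i\le n^{1/2}$, Bernstein's inequality gives the second bound in (3.2). Inequality (1.8), which also bounds the variance of $|\xi|_i$, gives
$$|\xi|_i-(E|\xi|_i^2)^{1/2}\prec k_in^{-1/2}.$$

The function $J^2$ has uniformly bounded variation, so
$$n'E\xi_k^2=\pi^2k^2\int_0^1(1-\cos2\pi ku)J(u)^2du-a_k^2=\kappa\pi^2k^2\{1+O(1/k)\}.$$
This proves the third bound in (3.2). As $n'/n=(m-2)/m+O(1/n)$, it also proves the formula for $E|\xi|_i^2$. To obtain (3.3), expand $|a+\xi|_i^2$ and use (3.1) and (3.2). ∎

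Define non-random weights by $h_k=1$ on $B_0$, $h_k=0$ for $k>N$, and otherwise
$$h_k=h_{(i)}=\Big(1-\frac{(1+1/\ell)V_i'}{H_i+V_i'}\Big)_+,\qquad k\in B_i .$$
Put
$$c_k=\hat h_k\hat a_k,\qquad \tilde c_k=h_k\tilde a_k\quad(k\le N),\qquad A=\sum h_ka_k^2,\qquad \delta^2=\frac{R_n+k_0^3/n}{k_0}.$$
Note that $n^{-1/2}\le\delta\le Ck_0^{-1/2}$.

**Lemma 3.3.** *We have $|\tilde c|\prec1$ and*
$$|c-\tilde c|+\Big(\frac1n\sum k^2c_k^2\Big)^{1/2}+\Big|\sum\tilde c_ka_k-A\Big|\prec\delta . \tag{3.4}$$

**Proof.** By (3.2), the block $B_0$ contributes $\prec1$ to $|\tilde c|$, and $\prec k_0n^{-1/2}\le\delta$ to each term of (3.4).

Call a block with $i\ge1$ and $k_i\le N$ *active* if $H_i>V_i'/(2\ell)$. On the remaining blocks $h_k=0$. By (3.3) and Lemma 3.1, also $\hat h_k=0$ there outside a negligible event, since $\ell^Ck_0^{-1/2}=o(1/\ell)$.

On an active block $V_i\le C\ell R_{n,i}$, so the sum of $H_i+V_i$ over the active blocks is $\prec1$. With (3.3), this gives $|\tilde c|\prec1$. By (3.3) and Lemma 3.1,
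$$\hat h_k-h_k\prec k_0^{-1/2}\,V_i/(H_i+V_i),\qquad k\in B_i .$$
Together with (3.1)–(3.3), this yields
$$|c-\tilde c|_i^2\prec\frac{R_{n,i}}{k_0},\qquad \frac{k_i^2}n|c|_i^2\prec\frac{R_{n,i}}{k_0},\qquad \langle\xi,a\rangle_i\prec\Big(\frac{H_iR_{n,i}}{k_0}\Big)^{1/2}.$$
Sum these over the active blocks, using the Cauchy–Schwarz inequality for the last. ∎

**Lemma 3.4.** *Both $A$ and $I-R_n$ are at least $1/C$. Both $A$ and $E|\tilde c|^2$ are equal to*
$$I-R_n+O(R_n/\ell+k_0^3/n).$$

**Proof.** The first two quantities are at least $H_0\ge\pi^2\kappa-I/k_0^2$.

If $i\ge1$ and $k_i\le N$, then $(1-h_{(i)})H_i=R_{n,i}\{1+O(1/\ell)\}$. For the later blocks $V_i\ge\ell^2/C$, so $H_i=R_{n,i}\{1+O(\ell^{-2})\}$. Hence $I-A=R_n\{1+O(1/\ell)\}$.

The block $B_0$ contributes $O(k_0^3/n)$ to $E|\tilde c|^2-A$. Any other block with $h_{(i)}>0$ contributes
$$h_{(i)}^2\{H_i+V_i'+O(V_i/k_0)\}-h_{(i)}H_i=-h_{(i)}V_i'/\ell+O(h_{(i)}V_i/k_0).$$
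This is $O(R_{n,i}/\ell)$ because $h_{(i)}V_i\le R_{n,i}$. ∎

## 4. Properties of $\lambda_n$

Put $T=n^{1/2}(\lambda_n-\theta)$ and
$$\tilde\psi_\nu=\sum_k\tilde c_{\nu k}\,\phi_k\circ F,\qquad W_\nu=n^{-1/2}\sum_{j\in S_\nu}\tilde x_j\tilde\psi_\nu(e_j),\qquad W=A^{-1}\sum_\nu W_\nu .$$
Observe that $\int\tilde\psi_\nu\,dF=0$ and $\|\tilde\psi_\nu\|_F=|\tilde c_\nu|$.

**Lemma 4.1.** $W\prec1$ *and* $T-W\prec\delta$.

**Proof.** Fix $\nu$ and condition on the errors outside $S_\nu$. Since $\sup|\tilde\psi|\le(2N)^{1/2}|\tilde c|$, Bernstein's inequality gives $W_\nu\prec1$.

Let $q=\sum c_k\phi_k$, so that $\hat\psi=q\circ\hat G$. By (3.4), $\|q'\|\prec n^{1/2}\delta$, and therefore $\sup|q'|\prec(Nn)^{1/2}\delta$. For $|d|\le d^*$, Lemma 2.2 and (3.4) give
$$\|\hat\psi(\cdot-d)-\tilde\psi\|_F\prec\delta,\qquad \sup|\hat\psi(\cdot-d)-\tilde\psi|\prec N^{1/2}\delta . \tag{4.1}$$
Put $\mu(d)=\int\hat\psi(y-d)\,dF(y)$. By (1.6),
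$$-\mu'(d)=\int\hat\psi'(y-d)\,dF(y)=\int\hat\psi(y-d)\psi(y)\,dF(y).$$
As $\int\tilde\psi\psi\,dF=\sum\tilde c_ka_k$, (4.1) and (3.4) show that
$$\mu'(d)+A\prec\delta . \tag{4.2}$$

Next,
$$\int\hat\psi'(y-d)^2dF(y)\le\sup f\cdot\sup\hat G'\cdot\|q'\|^2\prec n\delta^2,\qquad \sup|\hat\psi'|\prec(Nn)^{1/2}\delta .$$
Bernstein's inequality and (4.2) therefore give $\hat A_\nu-A\prec\delta$.

Finally consider
$$n^{-1/2}\sum_{j\in S_\nu}\tilde x_j\{\hat\psi(e_j-d_j)-\tilde\psi(e_j)\}.$$
Its centred part is $\prec\delta$ by (4.1) and Bernstein's inequality. Since the $\tilde x_j$ sum to zero, its conditional mean is $n^{-1/2}\sum\tilde x_j\{\mu(d_j)-\mu(0)\}$. By (4.2), this differs from $-A\Gamma_\nu n^{1/2}(\theta_\nu-\theta)$ by a term $\prec\delta$.

Substitute these approximations in (1.3). The terms in $\theta_\nu-\theta$ cancel up to a remainder $\prec\delta$. The result follows because $m\prec1$, $A\ge1/C$ and $\Gamma-\mathrm{Id}\prec n^{-1}$. ∎

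Let $D$ be the average of the numbers $E|\tilde c_\nu|^2$, with weights proportional to $\operatorname{tr}\Gamma_\nu$.

**Lemma 4.2.**
$$r_n(\lambda_n,F)=D/A^2+O\big\{\ell^C\delta\,(\delta+|D/A^2-1/I|^{1/2})\big\}.$$

**Proof.** Let $\chi$ be the projection onto the ball of radius $n^{1/2}$ in $\mathbf R^p$. By equivariance, $p\,r_n=E|\chi(T)|^2$.

When the true parameter is $\theta+n^{-1/2}t$, the variable $n^{1/2}(\lambda_n-\theta)$ has the law that $T+t$ has under $\theta$. The model is differentiable in quadratic mean with score $Z$, and $\chi$ is bounded. Hence $E\chi(T)Z'$ is the derivative of $E\chi(T+t)$ at $t=0$. Now $\chi$ is Lipschitz and is the identity on the ball, and $T\prec1$. It follows that $E\chi(T)'Z=p+O(1/n)$, and so
$$p\,r_n=p/I+E|\chi(T)-Z/I|^2+O(1/n). \tag{4.3}$$
Both $\chi(T)$ and $W$ are bounded by a fixed power of $n$. Lemma 4.1 therefore implies
$$E|\chi(T)-W|^2\le\ell^C\delta^2 . \tag{4.4}$$

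Condition on the errors outside $S_\nu$ and on the unordered set of errors in $S_\nu$. This fixes $\tilde\psi_\nu$. It also fixes $W_{\nu'}$ for $\nu'\ne\nu$, since $\tilde c_{\nu'}$ is symmetric in the errors of each group. The conditional mean of $W_\nu$ is zero because $\sum_{S_\nu}\tilde x_j=0$. Thus the $W_\nu$ are orthogonal, and
$$E|W|^2=\operatorname{tr}\Gamma\cdot D/A^2 .$$
For $j\in S_\nu$, the expectation $E\tilde\psi_\nu(e_j)\psi(e_l)$ equals $A$ if $l=j$ and is zero otherwise. Hence $EW'Z=\operatorname{tr}\Gamma$, and
$$E|W-Z/I|^2=p(D/A^2-1/I)+O(\ell^4/n).$$
Combine this with (4.3) and (4.4) by the triangle inequality. ∎

**Proof of Theorem 1.** By Lemma 3.4,
$$D/A^2=(I-R_n)^{-1}+O(R_n/\ell+k_0^3/n).$$
In particular $|D/A^2-1/I|\le Ck_0\delta^2$. The remainder in Lemma 4.2 is then $O\{\ell^Ck_0^{-1/2}(R_n+k_0^3/n)\}$, which is absorbed in the preceding error. Taking reciprocals proves (1.4).

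For (1.5), take any monotone weights and replace them on each block by their largest value there. The bias term does not increase. For $i\ge2$ we have $V_i\le\{1+O(1/\ell)\}V_{i-1}$, so the new variance term on $B_i$ is at most $1+O(1/\ell)$ times the old one on $B_{i-1}$. Also $V_1=O(k_0^3/n)$. Since $R_{n,i}=\min_h\{(1-h)^2H_i+h^2V_i\}$, (1.5) follows. ∎

## 5. Properties of Arbitrary Estimators

Consider a prior on a measurable family $\{F_z\}$ whose informations $I_z$ are bounded. Let $\bar I=EI_z$ and
$$\mathcal B=\inf_{\hat\psi}E\int(\hat\psi-\psi_z)^2dF_z,$$
where $\hat\psi$ ranges over estimators based on $n-1$ observations from $F_z$.

**Lemma 5.1.** *For every estimator $T$, the prior mean of $r_n(T,F_z)$ is at least $(\bar I-\mathcal B+C/n)^{-1}$.*

**Proof.** Integrate out $z$. The mixture density of $(e_1,\dots,e_n)$ has location scores $\psi_j^*=E\{\psi_z(e_j)\mid e_1,\dots,e_n\}$, which are exchangeable. Regarded as a function of $e_1$, $\psi_1^*$ is an estimator of $\psi_z$ based on $e_2,\dots,e_n$. Hence
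$$E\psi_1^{*2}=\bar I-E\{\psi_z(e_1)-\psi_1^*\}^2\le\bar I-\mathcal B .$$
Exchangeability gives $E\psi_1^*\psi_2^*\ge-E\psi_1^{*2}/(n-1)$. By (1.1), the information matrix for $\theta$ in the mixture model is
$$\mathcal I=n(E\psi_1^{*2}-E\psi_1^*\psi_2^*)\,\mathrm{Id}\le\frac{n^2}{n-1}(\bar I-\mathcal B)\,\mathrm{Id}.$$
Give $\theta$ a fixed smooth prior with finite information, supported on the ball of radius $1/2$. The projection $T^*$ of $T$ onto this ball satisfies $|T^*-\theta|\le\min\{|T-\theta|,1\}$. The van Trees inequality (Gill and Levit (1995)) states that $E|T^*-\theta|^2\ge p^2/(\operatorname{tr}\mathcal I+C)$, where $C$ is the trace of the prior information. This proves the lemma. ∎

We now construct the priors. Fix $\varepsilon\in(0,1)$ and a distribution $F^\circ$ with finite information. Fix a non-zero $C^\infty$ function $w$, compactly supported in $\{J^\circ>0\}$, with $0\le w\le J^\circ$. The number $\omega=\|w\|^2$ can be made arbitrarily close to $\kappa(F^\circ)$. Constants may depend on these choices.

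Let $K=K_n\ge k_0$ satisfy $K^3/n\to0$. Let $\mathcal K$ be a set of integers in $[\varepsilon K,K/\varepsilon]$, and let $0<\alpha_k\le CK^2/n$ for $k\in\mathcal K$. Assume that
$$Q_n=\sum_{k\in\mathcal K}\Big(\frac1{\alpha_k}+\frac n{\omega\pi^2k^2}\Big)^{-1}\ge\frac{K^3}{Cn}.$$
Let $z_k=(\alpha_k/\omega)^{1/2}\zeta_k$. Here the $\zeta_k$ are independent, with a fixed smooth, symmetric, compactly supported density of variance one and Fisher information at most $1+\varepsilon$. Define
$$w_k(u)=w(u)\frac{\sqrt2\sin\pi ku}{\pi k},\qquad b_k=w_k',\qquad J_z=J^\circ+\sum z_kw_k,\qquad \eta_z=\eta^\circ+\sum z_kb_k .$$
Repeated integration by parts shows that, for every $r$,
$$|\langle b_k,\phi_j\rangle|\le C_r(1+|k-j|)^{-r},\qquad \|b_k\|^2=\omega+O(1/K). \tag{5.1}$$
By the Schur test,
$$\sup|J_z-J^\circ|\le\|\eta_z-\eta^\circ\|\le C|z|\le C(K^3/n)^{1/2}\to0 . \tag{5.2}$$

To obtain a distribution from $J_z$, put
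$$\Phi_z(y)=y+\int_0^{F^\circ(y)}\Big(\frac1{J_z}-\frac1{J^\circ}\Big)du,$$
where the integrand is zero off the support of $w$. Its derivative is $(J^\circ/J_z)\circ F^\circ$, the ratio being read as one off that support. For large $n$, $\Phi_z$ is thus a $C^1$ diffeomorphism. The distribution $F_z=F^\circ\circ\Phi_z^{-1}$ has density $f_z=J_z\circ F_z$ and quantile score $\eta_z$.

We shall also need a consequence of (1.8). Suppose that a Hilbertian seminorm satisfies $\|\sum\beta_kb_k\|_*\le C_*|\beta|$ for all $\beta$. Apply (1.8) to the vectors $z_kb_k$. We may take $\sigma$ and $b$ of order $C_*Kn^{-1/2}$, while $EX\le CC_*(K^3/n)^{1/2}$. Since $K$ exceeds every power of $\ell$, with probability $1-O(n^{-3})$,
$$\|\eta_z-\eta^\circ\|_*^2\le\omega^{-1}\sum\alpha_k\|b_k\|_*^2+o(C_*^2K^3/n). \tag{5.3}$$
The error terms are uniform in the seminorm.

**Lemma 5.2.** *If a class $\mathcal C_n$ contains $F_z$ with probability $1-o(1/n)$, then*
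$$\inf_T\sup_{F\in\mathcal C_n}\Lambda_n(T,F)\ge Q_n/\{1+\varepsilon+o(1)\}.$$

**Proof.** We first bound the information about $z$. The function $(J_z\circ F^\circ)^{1/2}$ depends smoothly on $z$ as an element of the Sobolev space $H^1(\mathbf R)$. The map $(z,y)\mapsto\Phi_z^{-1}(y)$ has bounded continuous first derivatives. Hence $f_z^{1/2}$, and likewise $f_z$, is continuously differentiable in $z$ as an element of $L^2(\mathbf R)$.

Write $\partial_k=\partial/\partial z_k$ and $g_k(u)=\int_0^uw_k/J_z^2$. Differentiating $F_z\circ\Phi_z=F^\circ$ and $f_z=J_z\circ F_z$ gives
$$\partial_kF_z=(J_zg_k)\circ F_z,\qquad \partial_k\log f_z=(w_k/J_z+\eta_zg_k)\circ F_z . \tag{5.4}$$
The functions $1_{[0,u]}w/J_z^2$ have uniformly bounded variation, so $\sup|g_k|\le C/K^2$. Also $w/J_z\le1+o(1)$. By the orthogonality of the sines, for every $\beta$,
$$\Big\|\sum\beta_k(w_k/J_z+\eta_zg_k)\Big\|\le\{1+o(1)\}\Big\{\sum\frac{\beta_k^2}{(\pi k)^2}\Big\}^{1/2}+CK^{-3/2}|\beta| .$$
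The last term is negligible compared with the one before it. Let $U_k$ be the logarithmic derivative in $z_k$ of the joint density of $z$ and $n-1$ observations. We have shown that
$$EUU'\le\{1+\varepsilon+o(1)\}\operatorname{diag}(1/\mu_k),\qquad \frac1{\mu_k}=\frac\omega{\alpha_k}+\frac n{\pi^2k^2}. \tag{5.5}$$
Note that $\omega\sum\mu_k=Q_n$.

We next bound the risk of a score estimator. Choose a compact set $\mathcal D\subset\{f^\circ>0\}$ whose interior contains $\{y:F^\circ(y)\in\operatorname{supp}w\}$. By (5.2), for large $n$ all the functions $b_k\circ F_z$ vanish outside $\mathcal D$, and $1/C\le f_z\le C$ on $\mathcal D$. Put
$$\mathcal E=\int_{\mathcal D}(\hat\psi-\psi_z)^2dF_z .$$
Replacing $\hat\psi$ by zero whenever $\int_{\mathcal D}\hat\psi^2dy$ exceeds a large constant does not increase $\mathcal E$. We may therefore assume that this integral and $\mathcal E$ are bounded. Let
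$$X_k=\int_{\mathcal D}(\hat\psi-\psi_z)\,b_k(F_z)\,dF_z=\int_{\mathcal D}\hat\psi\,b_k(F_z)f_z\,dy+\langle\eta_z,b_k\rangle .$$
By (5.4) and the bounds $|b_k|\le C$ and $|b_k'|\le CK$, the derivative in $z_k$ of the last integral is $O(1/K)$. Hence $\partial_kX_k=\omega+O(1/K)$. Integration by parts in $z_k$ gives $EX_kU_k=-\omega+O(1/K)$. The Cauchy–Schwarz inequality now yields
$$\{1+o(1)\}Q_n^2=\Big(E\sum\mu_kX_kU_k\Big)^2\le E\mathcal E\cdot E\Big\|\sum\mu_kU_kb_k\Big\|^2 .$$
The Gram matrix of the $b_k$ is non-negative definite. By (5.5), the last factor is therefore at most
$$\{1+\varepsilon+o(1)\}\sum\mu_k\|b_k\|^2=\{1+\varepsilon+o(1)\}Q_n .$$
Thus $E\mathcal E\ge Q_n/\{1+\varepsilon+o(1)\}$.

Now condition the prior on $F_z\in\mathcal C_n$. Since $\mathcal E$ is bounded and $nQ_n\to\infty$, the same lower bound holds for $\mathcal B$ under the conditioned prior. Under this prior, (5.2) gives
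$$\operatorname{Var}I_z\le CE\langle\eta^\circ,\eta_z-\eta^\circ\rangle^2+C(K^3/n)^2\le CK^2/n+C(K^3/n)^2=o(Q_n).$$
Let $\Lambda$ be the positive part of $\sup_{\mathcal C_n}\Lambda_n(T,F)$. We may suppose that $\Lambda\le Q_n$. Then $r_n(T,F_z)\le(I_z-\Lambda)^{-1}$, and Lemma 5.1 gives
$$\frac1{\bar I-\mathcal B+C/n}\le E\frac1{I_z-\Lambda}\le\frac1{\bar I-\Lambda}+C\operatorname{Var}I_z .$$
Hence $\Lambda\ge\mathcal B-o(Q_n)$, as required. ∎

**Proof of Theorem 2.** Write $R^*=R_n^*(F_0)$ and $t=t_{F_0}$.

*Upper bound.* Since $|\kappa(F)^{1/2}-\kappa(F_0)^{1/2}|\le\|\eta-\eta_0\|/\pi$, the classes $\mathcal N_n$ lie in a fixed $\mathcal F(M)$. For monotone weights, with $h_0=1$,
$$\sum_k(1-h_k)^2a_k^2=\sum_{j\ge0}\{(1-h_{j+1})^2-(1-h_j)^2\}\,t_F(j).$$
The coefficients of $t_F(j)$ are non-negative and sum to at most one. Hence $R_n^*(F)\le R^*+1/n$ on $\mathcal N_n$, and Theorem 1 gives the upper bound.

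*Lower bound.* Lemma 5.1 with a degenerate prior gives $\Lambda_n(T,F_0)\ge-C/n$. It therefore suffices to consider those $n$ for which $R^*\ge k_0^4/n$. Put $K=(nR^*)^{1/3}$. Then $k_0=o(K)$, and $K^3/n=R^*\to0$. From now on $a_k$ and $v_k$ refer to $F_0$. We fix a small $\varepsilon$, and the constants in $O(\varepsilon)$ depend only on $F_0$.

We begin by choosing the $\alpha_k$. Let $\mathcal K$ initially contain all integers in $[\varepsilon K,K/\varepsilon]$, and let $\bar k$ be the largest. Let $\mathcal A$ be the set of non-negative $(\alpha_k)_{k\in\mathcal K}$ such that $\sum_{k>j}\alpha_k\le t(j)$ for all $j$. By the minimax theorem,
$$\mathcal V=\max_{\alpha\in\mathcal A}\sum_{\mathcal K}\frac{\alpha_kv_k}{\alpha_k+v_k}=\min_{h\in[0,1]^{\mathcal K}}\ \max_{\alpha\in\mathcal A}\ \sum_{\mathcal K}\{(1-h_k)^2\alpha_k+h_k^2v_k\}.$$
Take a minimizing $h$, and put $\bar h_k=\min\{h_j:j\in\mathcal K,\ j\le k\}$. Moving each mass $a_k^2$, $k\ge\varepsilon K$, to an index at which this minimum is attained gives an element of $\mathcal A$. Hence
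$$\mathcal V\ge\sum_{\mathcal K}\{(1-\bar h_k)^2a_k^2+\bar h_k^2v_k\}+(1-\bar h_{\bar k})^2\,t(\bar k).$$
If $\mathcal V\le R^*$, then $\bar h_{\bar k}^2\le R^*/\sum_{\mathcal K}v_k=O(\varepsilon^3)$. The weights equal to one below $\mathcal K$, to $\bar h_k$ on $\mathcal K$ and to zero above $\mathcal K$ are monotone. They show that $R^*\le\{1+O(\varepsilon)\}\mathcal V+O(\varepsilon^3)R^*$. In all cases, therefore, $\mathcal V\ge\{1-O(\varepsilon)\}R^*$.

Take a maximizing $\alpha$ and replace $\alpha_k$ by $\min(\alpha_k,v_k/\varepsilon)$. This reduces the sum defining $\mathcal V$ by a factor of at most $1+\varepsilon$. Let $k^*$ be the smallest index with $\sum_{k>k^*}\alpha_k\le2\varepsilon R^*$. Delete from $\mathcal K$ the indices above $k^*$ and those with $\alpha_k=0$. Each $\alpha_k$ is $O(R^*/K)$, so for large $n$ the deleted mass beyond $k^*+K^{1/2}$ is at least $\varepsilon R^*$. The remaining $\alpha_k$ thus satisfy
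$$\sum_{\mathcal K}\frac{\alpha_kv_k}{\alpha_k+v_k}\ge\{1-O(\varepsilon)\}R^*,\qquad \sum_{k\in\mathcal K,\,k>j}\alpha_k\le t(j)-\varepsilon R^*\quad(j\le k^*+K^{1/2}). \tag{5.6}$$

We next choose $F^\circ$. Multiply the $k$th sine coefficient of $f_0\circ F_0^{-1}$ by $e^{-\tau k^2}$, where $\tau>0$ is fixed, and call the result $J^\circ$. This solves the heat equation with zero boundary values, so it is smooth and is positive on $(0,1)$. Let $F^\circ$ have quantile function $\int_{1/2}^u1/J^\circ$. For small $\tau$ we have $\|\eta^\circ-\eta_0\|<\varepsilon_0$ and $\kappa(F^\circ)<\kappa(F_0)$, and $w$ can be chosen with $\omega\ge(1-\varepsilon)\kappa(F_0)$. Then $Q_n\ge\{1-O(\varepsilon)\}R^*$. By (5.2), $F_z$ satisfies the first two conditions defining $\mathcal N_n$ for large $n$.

It remains to check the tail condition. Let $\Pi_j$ be the projection onto the span of $\{\phi_k:k>j\}$, and put $\Delta_z=\eta_z-\eta^\circ$. By (5.1), uniformly in $j$,
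$$\omega^{-1}\sum\alpha_k\|\Pi_jb_k\|^2\le\sum_{k\in\mathcal K,\,k>j}\alpha_k+o(R^*).$$
By (5.3) and (5.6), with probability $1-O(n^{-2})$ we have $\|\Pi_j\Delta_z\|^2\le t(j)$ for all $j\le k^*+K^{1/2}$. For larger $j$, (5.1) with $r$ large gives $\|\Pi_j\Delta_z\|^2=o(1/n)$. As $\|\Pi_{k_0}\eta^\circ\|\le Ce^{-\tau k_0^2}=o(1/n)$, we obtain
$$t_{F_z}(j)\le t(j)+o(1/n),\qquad j\ge k_0 .$$
For $j<k_0$, put $\Pi=\Pi_j-\Pi_{k_0}$. Then $\|\Pi\eta^\circ\|\le e^{-\tau}\|\Pi\eta_0\|$, and $\|\Pi\Delta_z\|^2=o(1/n)$ by (5.1). By convexity,
$$\|\Pi\eta_z\|^2\le\|\Pi\eta_0\|^2+\|\Pi\Delta_z\|^2/(1-e^{-\tau}).$$
The tail bound therefore holds for these $j$ as well.

Thus $F_z\in\mathcal N_n$ with probability $1-O(n^{-2})$. Apply Lemma 5.2 and let $\varepsilon\downarrow0$. ∎

**Proof of Theorem 3.** Let $\kappa$ and $v_k$ refer to $F_0$, and define $K$ by
$$\frac{\kappa\,s\,(\pi K)^{2s+3}}{\pi n(s+3)(2s+3)}=L .$$
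Put $h_k=\{1-(k/K)^s\}_+$ and $\alpha_k^*=v_k\{(K/k)^s-1\}_+$. Riemann sums give
$$\sum(\pi k)^{2s}\alpha_k^*\to L,\qquad L(\pi K)^{-2s}+\sum h_k^2v_k\sim\sum h_kv_k\sim Pn^{-2s/(2s+3)}. \tag{5.7}$$

*Upper bound.* Change $h_k$ to one for $k\le K/\ell$. The weights remain monotone, and the variance term changes by a factor $1+o(1)$. On $\mathcal S_n$, the square root of the bias term is at most
$$(\pi K)^{-s}\Big[L^{1/2}+\Big\{\sum_{k>K/\ell}(\pi k)^{2s}a_{0k}^2\Big\}^{1/2}\Big]=(\pi K)^{-s}\{L^{1/2}+o(1)\}.$$
Also $\kappa(F)\to\kappa$ uniformly on $\mathcal S_n$. The upper bound follows from (5.7) and Theorem 1.

*Lower bound.* Take $F^\circ=F_0$, $\omega\ge(1-\varepsilon)\kappa$, and $\alpha_k=(1-\varepsilon)\alpha_k^*$ for $\varepsilon K\le k<K$. Since $\alpha_k^*v_k/(\alpha_k^*+v_k)=h_kv_k$,
$$Q_n\ge\{1-O(\varepsilon)\}Pn^{-2s/(2s+3)} .$$
Use (5.3) with $\|g\|_*^2=\sum(\pi j)^{2s}\langle g,\phi_j\rangle^2$. By (5.1), $\|b_k\|_*^2=(\pi k)^{2s}\{\omega+o(1)\}$, and the Schur test gives $C_*=O(K^s)$. As $K^{2s+3}/n$ is constant,
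$$\|\eta_z-\eta_0\|_*^2\le(1-\varepsilon)L+o(1)$$
with probability $1-O(n^{-3})$. With (5.2), this shows that $F_z\in\mathcal S_n$ with the same probability. Apply Lemma 5.2 and let $\varepsilon\downarrow0$.

*Known $F$.* Form (1.3) with $\hat h_k\hat a_k$ replaced by $a_k$. Take $c=\tilde c=(a_k)_{k\le N}$, $A=D=I-t_F(N)$ and
$$\delta^2=n^{-1}\Big(1+\sum_{k\le N}k^2a_k^2\Big)\le Cn^{-1}(1+N^{2-2s}).$$
The conclusions of Lemma 3.3 hold trivially, $A\ge1/C$, and $n^{-1/2}\le\delta\le Ck_0^{-1/2}$. The proofs of Lemmas 4.1 and 4.2 therefore apply unchanged. They bound the loss by $Ct_F(N)+\ell^C\delta^2$. Since $t_F(N)\le CN^{-2s}$, this is $o(n^{-2s/(2s+3)})$ uniformly on $\mathcal S_n$. ∎
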